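\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\qedbox}{\hfill$\blacksquare$\medskip}

\title{A One-Trajectory Test for Exact Tracking-Error Envelopes\\ of PID and ADRC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case tracking error of linear active disturbance rejection control (ADRC), and of the equivalent PID control, for single-input integrator chains of any order with known input gain. The total disturbance may be nonlinear, time-varying and hysteretic. Its rate is bounded by a constant plus a weighted sum of the absolute rates of the states. We prove that two explicit trajectories form the exact envelope of all tracking errors, for every reference, if and only if one test trajectory stays nonnegative. The same test is necessary and sufficient for the worst-case setpoint error to equal the steady error of the nominal loop under a ramp disturbance. The state-dependent uncertainty then causes no loss of worst-case setpoint accuracy. When the assigned poles are real, we determine what happens at large bandwidth $\omega$ for both the reduced-order and the full-order extended state observer. If the slowest pole is simple, the test is passed above a finite bandwidth. If it has multiplicity $\nu\ge2$, the test fails, but the relative loss has the exact order $\omega^{1-2/\nu}\exp(-b\,\omega^{1/\nu})$ with an explicit $b>0$. For PID with distinct real assigned poles we give explicit bounds on the threshold and a tuning rule for a prescribed accuracy.
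\end{abstract}

\section{Introduction}

The stability theory of proportional-integral-derivative (PID) control for nonlinear uncertain plants has advanced quickly. Zhao and Guo gave explicit gain regions for second-order plants \cite{ZG17} and for plants of higher order \cite{ZG21}. Exact regions are now known for second-order plants: Zhao, Zhu and Guo \cite{ZZG} settled the scalar case, and Zhao \cite{Z26} a multivariable case with norm-bounded Jacobians. These results identify the gains that make the error converge. They do not determine how large the error can be while the reference and the disturbance keep moving.

That question is central to active disturbance rejection control (ADRC) \cite{Han,Gao}, in which an extended state observer (ESO) estimates internal uncertainty and external disturbance together. Zhong, Huang and Guo \cite{ZHG} gave a formula that turns second-order ADRC with a reduced-order ESO into a PID controller. They showed that, after a transient, the loop obeys the assigned error equation up to a residual $\eta_2/\omega$, where $\omega$ is the ESO bandwidth and $\eta_2$ depends on the uncertainty. Related performance recovery results appear in \cite{FK,HX}. Such estimates prove that a large bandwidth suffices, but do not give the bandwidth that a specified accuracy requires. The obstacle is that the total disturbance depends on the state, so the error feeds back into its own source. If the rate of the whole disturbance is bounded in advance, the problem is linear and the constant is explicit; see, e.g., \cite[Appendix C]{ZZJ}.

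This paper keeps the feedback through the uncertainty and obtains exact answers. The plant is a single-input integrator chain of any order with known input gain, and the total disturbance satisfies the rate bound (\ref{rate}) below. First, at any bandwidth, the sign of one trajectory decides whether two extremal motions enclose all tracking errors. It also decides whether the worst-case setpoint error equals the nominal ramp error, which for PID is the external disturbance rate divided by the integral gain. Robust stability follows from the test and is not assumed. Second, for real assigned poles, the behavior at large bandwidth is governed by the multiplicity of the slowest pole. If that pole is simple, a finite bandwidth removes the effect of the state-dependent uncertainty on the worst-case setpoint error completely. If it is repeated, as in the usual bandwidth tuning \cite{Gao}, the effect persists but is smaller than every power of $1/\omega$, and we find its exact order. These results include output feedback with a full-order ESO.

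Several ingredients are classical. Chaplygin's method derives comparison theorems from a nonnegative Cauchy function \cite[Chapter 4]{BB}. Extremal equations containing absolute values of derivatives occur in the study of boundary value problems for Lipschitz equations \cite{Jackson}, and worst-case trajectories underlie Pyatnitskiy's approach to absolute stability \cite{Marg}. Lemma~\ref{lem1} belongs to this tradition. The upper bound in Theorem~\ref{thm4} is a form of Levin's root separation condition \cite{Levin}. It is also well known that the peak gain of a positive linear system is its static gain \cite{Rantzer}, and that the integrated error of a linear PI loop under a unit load step is the reciprocal of the integral gain \cite{APH}. To our knowledge, the equivalences in Theorems~\ref{thm1} and~\ref{thm2} and the dichotomy in Theorem~\ref{thm3} are new.

Section 2 describes the plant and the controllers. Section 3 states the results, Section 4 gives examples, and Section 5 concludes. The proofs are in Appendix A.

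\section{Problem Description}

Let $n\ge1$. The plant is
\begin{equation}\label{sys}
\dot x_j=x_{j+1}\quad(1\le j<n),\qquad \dot x_n=f+u,
\end{equation}
where $u$ is the scalar input and $f$ is the total disturbance. Fix $L_0>0$ and constants $L_1,\dots,L_n\ge0$, not all zero. A closed-loop motion is called \emph{admissible} if $f$ is locally absolutely continuous along it and
\begin{equation}\label{rate}
|\dot f(t)|\le L_0+\sum_{j=1}^nL_j|\dot x_j(t)|\quad\text{for almost all }t\ge0.
\end{equation}
This holds for every plant in the class
$$\F=\big\{f=h(x)+w(t):\ h,w\in C^1,\ |\partial h/\partial x_j|\le L_j,\ |\dot w|\le L_0\big\}.$$
For $n=2$, this is the class of \cite{ZHG} without the requirements that $w$ be bounded and convergent. Condition (\ref{rate}) also covers functions $f(x,t)$ with bounded partial derivatives, and hysteresis with bounded slopes such as backlash (see \cite{JLR} for PID control with hysteresis).

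The output $x_1$ is to track a reference $r\in C^n[0,\infty)$, and we write $e=x_1-r$. The assigned poles are the zeros of a Hurwitz polynomial $p(s)=\sum_{j=0}^np_js^j$ with $p_n=1$. The ADRC law is
\begin{equation}\label{law}
u=-\sum_{j=0}^{n-1}p_j\big(\hat x_{j+1}-r^{(j)}\big)-\hat f+r^{(n)}.
\end{equation}
We consider two observers of bandwidth $\omega>0$. The reduced-order ESO uses the measured state:
\begin{equation}\tag{R}
\hat x_j=x_j,\qquad \dot\xi=-\omega\xi-\omega^2x_n-\omega u,\qquad \hat f=\xi+\omega x_n .
\end{equation}
The full-order ESO uses only $x_1$. With $\beta_j=\binom{n+1}{j}\omega^j$, it is
\begin{equation}\tag{F}
\begin{aligned}
&\dot{\hat x}_j=\hat x_{j+1}+\beta_j(x_1-\hat x_1)\quad(1\le j<n),\\
&\dot{\hat x}_n=\hat f+u+\beta_n(x_1-\hat x_1),\qquad
\dot{\hat f}=\beta_{n+1}(x_1-\hat x_1).
\end{aligned}
\end{equation}
Let $n_o$ be the order of the observer, so $n_o=1$ for (R) and $n_o=n+1$ for (F).

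Write $D=d/dt$. Under (R) we have $p(D)e=f-\hat f$ and $\dot{\hat f}=\omega(f-\hat f)$. Hence, up to a constant fixed by the initial data, (\ref{law}) is the extended PID controller
\begin{equation}\label{pid}
u=-k_0\int_0^te\,ds-\sum_{j=1}^nk_je^{(j-1)}+r^{(n)},\qquad
s^{n+1}+\sum_{j=0}^nk_js^j=(s+\omega)p(s).
\end{equation}
For $p(s)=s^2+k_{ad}s+k_{ap}$ this is the formula of \cite{ZHG}: $k_i=\omega k_{ap}$, $k_p=k_{ap}+\omega k_{ad}$, $k_d=k_{ad}+\omega$. Every PID triple with a Hurwitz cubic arises in this way, because a real cubic has a real zero.

Under (F), the errors $z_j=x_j-\hat x_j$ and $z_{n+1}=f-\hat f$ satisfy
$$\dot z_j=z_{j+1}-\beta_jz_1\ \ (j\le n),\qquad \dot z_{n+1}=\dot f-\beta_{n+1}z_1,\qquad p(D)e=\sum_{j=0}^np_jz_{j+1}.$$
For either observer, let $X$ collect $e,\dots,e^{(n-1)}$ and the estimation errors. The closed loop becomes
\begin{equation}\label{loop}
\dot X=AX+B\dot f,\qquad e=CX,
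\end{equation}
where $A$ is Hurwitz and $B$ is the unit vector of the coordinate $f-\hat f$. Conversely, every solution of (\ref{loop}) comes from a closed-loop motion. The transfer function of (\ref{loop}) is $G=H/p$, where
\begin{equation}\label{H}
H(s)=\frac1{s+\omega}\ \text{ for (R)},\qquad
H(s)=\frac{\sum_{j=0}^np_j\sum_{i=0}^j\beta_is^{j-i}}{(s+\omega)^{n+1}}\ \text{ for (F)}.
\end{equation}
Its relative degree is $n+1$. Thus $CA^jB=0$ for $0\le j<n$, and $e^{(j)}=CA^jX$ for $0\le j\le n$.

The ramp $f=L_0t$ produces the steady error $\gamma L_0$, where $\gamma=G(0)>0$. For (R),
$$\gamma=\frac1{\omega p_0}=\frac1{k_0}.$$
We compare $\gamma$ with the normalized worst-case setpoint error
$$\Gamma=\sup\big\{|e(t)|/L_0:\ t\ge0,\ r\text{ constant},\ X(0)=0,\ \text{the motion is admissible}\big\}.$$
Let $\Gamma_\F$ be the same supremum over plants in $\F$, and $\Gamma_\lin$ the supremum over plants in $\F$ with linear $h$. Then
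\begin{equation}\label{chain}
\gamma\le\Gamma_\lin\le\Gamma_\F\le\Gamma\le\infty .
\end{equation}
Our aim is to find the set of possible values of $e(t)$, and to decide when the gaps in (\ref{chain}) vanish.

\section{Main Results}

Write $y^-=\max\{-y,0\}$, and let $\|\cdot\|_1$ be the norm of $L^1(0,\infty)$. The \emph{test trajectory} is $\kappa=CZ$, where
\begin{equation}\label{test}
\dot Z=AZ-BN,\qquad N=\sum_{j=1}^nL_j|CA^jZ|=\sum_{j=1}^nL_j|\kappa^{(j)}|,\qquad Z(0)=B.
\end{equation}
It depends only on the controller and on $L_1,\dots,L_n$. For the classical PID controller, (\ref{test}) reads
\begin{equation}\label{test2}
\dddot\kappa+k_d\ddot\kappa+k_p\dot\kappa+k_i\kappa=-L_1|\dot\kappa|-L_2|\ddot\kappa|,\qquad
\kappa(0)=\dot\kappa(0)=0,\quad\ddot\kappa(0)=1 .
\end{equation}
We say that \emph{the test is passed} if $\kappa(t)\ge0$ for all $t\ge0$.

Given a reference $r$, a vector $X_0$ and a number $M\ge0$, the two \emph{extremal errors} are $e_\pm=CX_\pm$, where
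\begin{equation}\label{ext}
\dot X_\pm=AX_\pm\pm Bv_\pm,\qquad v_\pm=L_0+\sum_{j=1}^nL_j\big|CA^jX_\pm+r^{(j)}\big|,\qquad X_\pm(0)=X_0\pm MB.
\end{equation}
The number $M$ accounts for the unknown initial value of $f$. The initialization of \cite{ZHG}, where the reference starts at the state of the plant and $\hat f(0)=0$, corresponds to $X_0=0$ and $|f(0)|\le M$. Equations (\ref{test}) and (\ref{ext}) are globally Lipschitz in the state, so they have unique solutions on $[0,\infty)$.

\subsection{The exact envelope and the exact accuracy}

In this subsection, $p$ is any Hurwitz polynomial, $\omega$ is any positive number, and the observer is (R) or (F).

\begin{Theorem}\label{thm1}
\emph{\textbf{(Transient Envelope).}}
Fix $T\in(0,\infty]$, $X_0$ and $M>0$. The following are equivalent.
\begin{itemize}
\item[(1)] $\kappa\ge0$ on $[0,T)$.
\item[(2)] For every reference $r$, every admissible motion with $X(0)=X_0+f_0B$ and $|f_0|\le M$ satisfies
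$$e_-(t)\le e(t)\le e_+(t),\qquad 0\le t<T .$$
\item[(3)] Whenever two plants $h+w_1$ and $h+w_2$ in $\F$, with $w_1\le w_2$, are run with the same reference from the same initial state of plant and observer, their errors satisfy
$$\int_0^te_1\,ds\le\int_0^te_2\,ds,\qquad0\le t<T.$$
\end{itemize}
When these hold, the set of values of $e(t)$ over the motions in \emph{(2)} is exactly $[e_-(t),e_+(t)]$, for each $t<T$.
\end{Theorem}

So two integrations replace a search over an infinite-dimensional family of plants. Statement (3) concerns the integral term of PID, which is studied in \cite{ZHG} as an estimator of the disturbance. It shows that the test is also exact for a property of smooth memoryless plants: this estimator preserves the order of disturbances throughout $\F$ precisely when the test is passed.

For the next result, put
$$\bar d(t)=\max_{0\le s\le t}\Big(L_0+\sum_{j=1}^nL_j|r^{(j)}(s)|\Big).$$
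This is the bound (\ref{rate}) evaluated on the reference, so it is known before the loop is closed.

\begin{Theorem}\label{thm2}
\emph{\textbf{(Worst-case Accuracy).}}
Every admissible motion with $X(0)=0$ satisfies $|e(t)|\le\Gamma\bar d(t)$. Moreover:
\begin{itemize}
\item[(1)] $\Gamma=\gamma$ if and only if the test is passed.
\item[(2)] If the test is passed, there are $\eta,\lambda>0$, depending only on the controller and on $L_1,\dots,L_n$, such that every admissible motion satisfies
$$|e(t)|\le\eta\,\ee^{-\lambda t}\|X(0)\|+\gamma\,\bar d(t),\qquad
\|X(t)\|\le\eta\big(\ee^{-\lambda t}\|X(0)\|+\bar d(t)\big).$$
\item[(3)] Whether or not the test is passed, suppose that $q:=2\|N\|_1<1$, and put $\delta=\|\kappa^-\|_1/(1-q)$. Then $\Gamma\le\gamma+2\delta$. With $M=0$ in (\ref{ext}), every admissible motion with $X(0)=X_0$ satisfies
$$e_-(t)-2\delta\max_{[0,t]}v_-\ \le\ e(t)\ \le\ e_+(t)+2\delta\max_{[0,t]}v_+,\qquad t\ge0 .$$
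\end{itemize}
\end{Theorem}

\begin{Remark}\rm
If the test is passed, all four numbers in (\ref{chain}) coincide. The worst-case setpoint error is then $\gamma L_0$ both for $\F$ and for the class (\ref{rate}), and this value does not involve $L_1,\dots,L_n$. The extremal motions (\ref{ext}), however, may require a disturbance with memory. For $\F$ alone we do not claim that the envelope is attained, or that the test is necessary for $\Gamma_\F=\gamma$.
\end{Remark}

\subsection{The role of the ESO bandwidth}

We now fix $p$ and let $\omega$ grow. For an integer $\nu\ge2$, let $\tau_\nu$ be the first positive zero of the solution of
\begin{equation}\label{E}
E^{(\nu)}=-E,\qquad E(0)=\dots=E^{(\nu-2)}(0)=0,\quad E^{(\nu-1)}(0)=1 .
\end{equation}
This zero exists (see Appendix A), and $\tau_2=\pi$. Put $\ell(\mu)=\sum_{j=1}^nL_j\mu^j$.

\begin{Theorem}\label{thm3}
\emph{\textbf{(Bandwidth Dichotomy).}}
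Let $p(s)=(s+c)^\nu\tilde p(s)$, where $c>0$, $\nu\ge1$, and all zeros of $\tilde p$ are real and less than $-c$; the case $\tilde p=1$ is allowed. Let the observer be \emph{(R)} or \emph{(F)}.
\begin{itemize}
\item[(1)] If $\nu=1$, the test is passed for all sufficiently large $\omega$.
\item[(2)] If $\nu\ge2$, define
$$T_\omega=\tau_\nu\left(\frac{\tilde p(-c)\,\omega}{n_o\,\ell(c)}\right)^{1/\nu},\qquad
\mathcal E_\omega=\omega^{1-2/\nu}\,\ee^{-cT_\omega}.$$
There is $\eta\ge1$, independent of $\omega$, such that for all sufficiently large $\omega$ we have $\kappa\ge0$ on $[0,T_\omega-\eta]$, $q<1$, and
\begin{equation}\label{sharp}
\eta^{-1}\mathcal E_\omega\le\frac{\Gamma_\lin}{\gamma}-1\le\frac{\Gamma_\F}{\gamma}-1\le\frac{\Gamma}{\gamma}-1\le\frac{2\delta}{\gamma}\le\eta\,\mathcal E_\omega .
\end{equation}
In particular, the test fails for all sufficiently large $\omega$.
\end{itemize}
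\end{Theorem}

\begin{Remark}\rm
Let $g$ be the impulse response of $G$. The small-gain theorem for peak norms \cite{DD} gives $\Gamma\le\|g\|_1/(1-\sum_jL_j\|g^{(j)}\|_1)$ when the denominator is positive. For real assigned poles, this exceeds $\gamma$ by a relative amount of order $1/\omega$. By Theorem~\ref{thm3}, the true excess at large bandwidth is either zero or smaller than every power of $1/\omega$. In case (2), which contains the usual choice $p=(s+c)^n$ with $n\ge2$, the envelope is exact up to time $T_\omega-\eta$. At later times, Theorem~\ref{thm2}(3) applies with $\delta$ of order $\gamma\mathcal E_\omega$.
\end{Remark}

\subsection{A tuning rule for PID with prescribed accuracy}

In this subsection the observer is (R), so the controller is (\ref{pid}), and
$$p(s)=\prod_{k=1}^n(s+c_k),\qquad 0<c_1<\dots<c_n,\qquad c_{n+1}:=\infty .$$
Let $\omega^\dagger$ be the infimum of all $\omega'>0$ such that $\Gamma=\gamma$ for every $\omega\ge\omega'$. Define $\omega^\dagger_\F$ in the same way from $\Gamma_\F$. Put
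\begin{equation}\label{Om}
\Omega_k=\min_{c_k<\mu<c_{k+1}}\Big(\mu+\frac{\ell(\mu)}{|p(-\mu)|}\Big),\qquad 1\le k\le n .
\end{equation}
The minima exist because the expression tends to $\infty$ at both ends of each interval.

\begin{Theorem}\label{thm4}
\emph{\textbf{(Explicit Bandwidth).}}
For \emph{(R)} with distinct real assigned poles, the test is passed whenever $\omega\ge\max_k\Omega_k$, and
$$\Omega_1\le\omega_\F^\dagger\le\omega^\dagger\le\max_k\Omega_k .$$
All four numbers are equal in each of the following cases.
\begin{itemize}
\item[(1)] $n=1$. Here $\Omega_1=(\sqrt{c_1}+\sqrt{L_1})^2$.
\item[(2)] $n=2$, $\varrho:=k_{ad}^2/(4k_{ap})-1<1$, and $\Omega_1\ge k_{ad}/(1-\sqrt\varrho)^2$.
\end{itemize}
\end{Theorem}

\begin{Corollary}\label{cor}
In the setting of Theorem~\ref{thm4}, let $\varepsilon>0$ and suppose that $d_\infty=\sup_t\bar d(t)$ is finite. Choose the gains by (\ref{pid}) with
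$$\omega\ge\max\Big\{\Omega_1,\dots,\Omega_n,\ \frac{d_\infty}{p_0\,\varepsilon}\Big\}.$$
\begin{itemize}
\item[(1)] Every admissible motion has $\limsup_{t\to\infty}|e(t)|\le\varepsilon$. If $X(0)=0$, then $|e(t)|\le\varepsilon$ for all $t$.
\item[(2)] If $r$ is constant, $f\in\F$ has constant $w$, and $X(0)=f_0B$ (a load step of size $f_0$), then $e$ never changes sign and $\int_0^\infty|e|\,dt=|f_0|/k_0$, whatever $h$ is.
\end{itemize}
For a constant reference, \emph{(1)} fails at every bandwidth below $L_0/(p_0\varepsilon)$.
\end{Corollary}

Thus, for setpoint regulation with $\varepsilon\le L_0/(p_0\max_k\Omega_k)$, the least bandwidth that achieves the accuracy $\varepsilon$ is exactly $L_0/(p_0\varepsilon)$.

\section{Examples}

All examples have $n=2$. The first two use $L_1=L_2=6$, which bounds the partial derivatives of the four plants simulated in \cite{ZHG}. The numbers come from the formulas above.

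\medskip\noindent\textbf{Example 1.} Take $k_{ap}=3$ and $k_{ad}=4$, so that $c_1=1$, $c_2=3$ and $\varrho=1/3$. Then
$$\Omega_1=\min_{1<\mu<3}\Big(\mu+\frac{6\mu(1+\mu)}{(\mu-1)(3-\mu)}\Big)\approx31.27,\qquad \frac{k_{ad}}{(1-\sqrt\varrho)^2}\approx22.39 .$$
Theorem~\ref{thm4}(2) gives $\omega^\dagger_\F=\omega^\dagger=\Omega_1$. For $\omega=32$ the gains are $(k_p,k_i,k_d)=(131,96,36)$, and the worst-case setpoint error is exactly $L_0/96$. By comparison, the criterion of \cite{ZZG} for regulation under constant disturbances reduces here to $\omega>3$. The two thresholds differ by a factor of about ten.

\medskip\noindent\textbf{Example 2.} The choice $k_{ap}=k_{ad}=4$ of \cite{ZHG} has $c=2$, $\nu=2$ and $\ell(c)=36$. By Theorem~\ref{thm3}, as $\omega\to\infty$ the relative loss $\Gamma/\gamma-1$ has exact order $\exp(-\pi\sqrt\omega/3)$ for (R), and $\exp(-\pi\sqrt\omega/(3\sqrt3))$ for (F).

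\medskip\noindent\textbf{Example 3.} The test cannot be replaced by a check of all linear plants. Take (R) with $p=s^2+20s+102$, $L_1=98$, $L_2=0$ and small $\omega$. The linear plants have the characteristic polynomials
$$s^3+(20+\omega)s^2+(b+20\omega)s+102\omega,\qquad4\le b\le200.$$
For small $\omega$, uniformly in $b$, the rightmost zero is simple, real and negative. Each impulse response is then an exponential times the step response of a stable second-order all-pole system, so it is nonnegative. Hence $\Gamma_\lin=\gamma$.

At $\omega=0$, equation (\ref{test2}) gives $\ddot v+20\dot v+102v=-98|v|$ for $v=\dot\kappa$. So $v=\ee^{-10t}\sin(10t)/10$ until $t=\pi/10$. Afterwards $v<0$ and $\ddot v+20\dot v+4v=0$. Integrating the two pieces gives
$$\kappa(\infty)=\frac{1+\ee^{-\pi}}{200}-\frac{\ee^{-\pi}}{4}<0 .$$
By continuity on finite time intervals, the test fails for small $\omega>0$. Thus $\Gamma>\Gamma_\lin$, and statement (3) of Theorem~\ref{thm1} fails for $T=\infty$.

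\section{Conclusion}

For integrator chains whose total disturbance obeys (\ref{rate}), one trajectory decides whether PID and linear ADRC satisfy a comparison principle. When they do, the transient envelope and the worst-case setpoint error are known exactly, and robust stability follows. For real assigned poles, a simple slowest pole allows a finite bandwidth to cancel the effect of internal uncertainty on the worst-case setpoint error. A repeated slowest pole leaves the loss given by (\ref{sharp}). We have not treated uncertain input gain, measurement noise or several inputs. The exact condition for $\Gamma_\F=\gamma$ at an arbitrary bandwidth also remains open.

\appendix
\section{Proofs}

Let $\A$ be the set of measurable $a=(a_1,\dots,a_n):\mathbb R\to\mathbb R^n$ with $|a_j|\le L_j$. It is invariant under time shifts. For $a\in\A$, let $\Phi_a(t,s)$ be the transition matrix of
$$A_a(t)=A+B\sum_{j=1}^na_j(t)CA^j,$$
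and put $K_a(t,s)=C\Phi_a(t,s)B$ for $t\ge s$. Define $m(t)=\sup_{a\in\A}K_a(t,0)^-$. The functions $K_a(\cdot,0)$ are locally equi-Lipschitz, so $m$ is continuous. By shift invariance, $K_a(t,s)\ge-m(t-s)$. Convolution on $[0,\infty)$ is denoted by $*$.

We use the following decomposition of measurable functions, in which $d_0>0$:
\begin{equation}\label{dec}
|v|\le d_0+\sum_jL_j|y_j|\quad\Longrightarrow\quad v=d+\sum_ja_jy_j\ \text{ with }a\in\A,\ |d|\le d_0 .
\end{equation}
To obtain it, set $\vartheta=v/(d_0+\sum_jL_j|y_j|)$, $d=\vartheta d_0$ and $a_j=\vartheta L_j\sgn y_j$.

We also use two standard facts.
\begin{itemize}
\item[(P)] If a nonnegative function has a nonzero rational Laplace transform, then one of the poles with the largest real part is real \cite[Chapter II, Theorem 5b]{Widder}.
\item[(LK)] On a half-line, for $1\le j\le n$ and $\varepsilon>0$, one has $\|y^{(j)}\|_\infty\le\varepsilon\|y^{(n+1)}\|_\infty+\eta_\varepsilon\|y\|_\infty$ whenever $y^{(n)}$ is locally absolutely continuous. Here $\eta_\varepsilon$ depends only on $n$ and $\varepsilon$. This is the Landau--Kolmogorov inequality \cite{KZ}.
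\end{itemize}

\begin{Lemma}\label{lem1}
There is $a\in\A$ with $K_a(\cdot,0)=\kappa$. If $\kappa\ge0$ on $[0,T)$, then $m=0$ on $[0,T)$. If $q<1$, then $\|m\|_1\le\delta$.
\end{Lemma}

\noindent\textbf{Proof.}
For any $a\in\A$, equation (\ref{test}) can be written as $\dot Z=A_aZ-B\rho$, where $\rho=N+\sum_ja_j\kappa^{(j)}\in[0,2N]$. Variation of constants gives
$$K_a(t,0)=\kappa(t)+\int_0^tK_a(t,s)\rho(s)\,ds .$$
The choice $a_j=-L_j\sgn\kappa^{(j)}$ makes $\rho=0$ and proves the first claim. Taking the supremum of the negative part over $a$ gives
$$m\le\kappa^-+2\,m*N .$$
Since $N$ is locally bounded, Gronwall's inequality proves the second claim. Integrating over $[0,t]$ gives $\int_0^tm\le\|\kappa^-\|_1+q\int_0^tm$, which proves the third.\qedbox

\begin{Lemma}\label{lem2}
If $a\in\A$ vanishes on $(-\infty,0)$, then $\int_{-\infty}^tK_a(t,s)\,ds=\gamma$ for every $t\ge0$, and the integral converges absolutely. If $a\in\A$ is constant, then
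\begin{equation}\label{linlow}
\Gamma_\lin\ge\|K_a(\cdot,0)\|_1\ge\gamma+2\|K_a(\cdot,0)^-\|_1 .
\end{equation}
\end{Lemma}

\noindent\textbf{Proof.}
Let $X^*=-A^{-1}B=\int_{-\infty}^0\ee^{-As}B\,ds$. For $1\le j\le n$ we have $CA^jX^*=-CA^{j-1}B=0$. So $X^*$ is a constant solution of $\dot X=A_aX+B$, and
$$\gamma=CX^*=C\Phi_a(t,0)X^*+\int_0^tK_a(t,s)\,ds .$$
For $s<0$ we have $K_a(t,s)=C\Phi_a(t,0)\ee^{-As}B$. This proves the first claim, without assuming that $A_a$ is stable.

For constant $a$, take $h=\sum_ja_jx_j$, a constant reference and $X(0)=0$. Then $e=K_a(\cdot,0)*\dot w$. Taking the supremum over $t$ and over continuous $\dot w$ with $|\dot w|\le L_0$ gives the first inequality in (\ref{linlow}). The second is trivial if the norm is infinite. Otherwise the integral of $K_a(\cdot,0)$ is the value at $s=0$ of its transform $G/(1-G\sum_ja_js^j)$. That value is $\gamma$, so equality holds.\qedbox

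\noindent\textbf{Proof of Theorem~\ref{thm1}}

\emph{(1)$\Rightarrow$(2).} Since $\dot x_j=e^{(j)}+r^{(j)}$, (\ref{rate}) and (\ref{dec}) give $\dot f=d+\sum_ja_j(e^{(j)}+r^{(j)})$ with $a\in\A$ and $|d|\le L_0$. The differences $\pm(X_\pm-X)$ therefore solve $\dot Y=A_aY+B\rho_\pm$, where
$$\rho_\pm=v_\pm\mp\Big(d+\sum_ja_j\big(e_\pm^{(j)}+r^{(j)}\big)\Big)\in[0,2v_\pm].$$
Hence, for any $M\ge0$,
\begin{equation}\label{diff}
\pm\big(e_\pm(t)-e(t)\big)=(M\mp f_0)K_a(t,0)+\int_0^tK_a(t,s)\rho_\pm(s)\,ds .
\end{equation}
By Lemma~\ref{lem1}, the right side is nonnegative for $t<T$.

To see that the whole interval is attained, replace the sign $\pm$ in (\ref{ext}) by a constant $\vartheta\in[-1,1]$. The resulting motions are admissible, depend continuously on $\vartheta$, and join $e_-$ to $e_+$.

\emph{(2)$\Rightarrow$(1).} Let $\bar X$ solve $\dot{\bar X}=A\bar X-B(L_0+N)$ with $\bar X(0)=X_0-MB$. Choose the reference $r=\kappa-C\bar X$, which is of class $C^n$. Then $CA^j\bar X+r^{(j)}=\kappa^{(j)}$, so $\bar X=X_-$. Consider $X=X_-+MZ$. It has
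$$X(0)=X_0,\qquad \dot x_j=(1+M)\kappa^{(j)},\qquad \dot f=-L_0-(1+M)N.$$
Thus it is admissible, and (2) gives $M\kappa=e-e_-\ge0$ on $[0,T)$.

\emph{(1)$\Rightarrow$(3).} Let $\Delta$ denote the second run minus the first, and put $Y=\int_0^t\Delta X\,ds$. Since $\Delta X(0)=B\,\Delta f(0)$, integration of (\ref{loop}) gives $\dot Y=AY+B\,\Delta f$. Hence $\Delta x_j=CA^{j-1}\dot Y=CA^jY$ for $1\le j\le n$. Also $\Delta f=\Delta w+\sum_ja_j\Delta x_j$, where $a_j(t)$ is the mean of $\partial h/\partial x_j$ over the segment joining the two states. Therefore
\begin{equation}\label{Iterm}
\int_0^t\Delta e\,ds=\int_0^tK_a(t,s)\,\Delta w(s)\,ds,
\end{equation}
which is nonnegative for $t<T$ by Lemma~\ref{lem1}.

\emph{(3)$\Rightarrow$(1).} Suppose that $\kappa(t_1)<0$ for some $t_1<T$. By Lemma~\ref{lem1}, $K_{\bar a}(t_1,0)<0$ for some $\bar a\in\A$. The kernel depends continuously on $\bar a\in L^1(0,t_1)$, so we may take $\bar a$ continuous. Choose a smooth $\varphi\ge0$ with compact support such that $\int_0^{t_1}K_{\bar a}(t_1,s)\varphi(s)\,ds<0$.

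Take $r=\varepsilon\ee^t$ and $h=\sum_jh_j(x_j)$, where $h_j'(\varepsilon\ee^t)=\bar a_j(t)$ for $0\le t\le t_1$, and $h_j'$ is extended continuously by constants. Put $w_1(t)=-\sum_jh_j(\varepsilon\ee^t)$ on $[0,t_1]$ and continue it with constant slope. For small $\varepsilon>0$ we have $|\dot w_1|\le L_0/2$. The run with $X(0)=0$ has $f=0$ and $x_j=\varepsilon\ee^t$ on $[0,t_1]$.

Let $w_2=w_1+\varepsilon'\varphi$. For small $\varepsilon'>0$ we have $h+w_2\in\F$. As $\varepsilon'\to0$, the coefficients in (\ref{Iterm}) tend to $\bar a$ uniformly on $[0,t_1]$. So (\ref{Iterm}) is negative at $t_1$ for small $\varepsilon'$, contrary to (3).\qedbox

\noindent\textbf{Proof of Theorem~\ref{thm2}}

An admissible motion has $|\dot f|\le\bar d+\sum_jL_j|e^{(j)}|$. By (\ref{dec}),
\begin{equation}\label{ltv}
\dot X=A_aX+Bd,\qquad a\in\A,\quad|d|\le\bar d .
\end{equation}
For constant $r$, every solution of (\ref{ltv}) is admissible. Choosing $d(s)=L_0\sgn K_a(t,s)$ therefore shows that
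\begin{equation}\label{Gam}
\Gamma=\sup_{a\in\A,\ t\ge0}\int_0^t|K_a(t,s)|\,ds .
\end{equation}
Together with (\ref{ltv}), this gives $|e(t)|\le\Gamma\bar d(t)$ when $X(0)=0$. In (\ref{Gam}) we may assume that $a=0$ on $(-\infty,0)$. Since $|K_a|=K_a+2K_a^-$, Lemma~\ref{lem2} yields
\begin{equation}\label{Gm}
\Gamma\le\gamma+2\|m\|_1 .
\end{equation}

\emph{Part (1).} If the test is passed, then $m=0$ and $\Gamma=\gamma$. Otherwise Lemma~\ref{lem1} gives $t_1$ and $a$, vanishing on $(-\infty,0)$, with $K_a(t_1,0)<0$. By Lemma~\ref{lem2} and continuity in $s$, we have $\int_{-S}^{t_1}|K_a(t_1,s)|\,ds>\gamma$ for large $S$. A time shift and (\ref{Gam}) give $\Gamma>\gamma$.

\emph{Part (2).} Here $\eta$ denotes constants independent of $a$ and $t$, and $\|\cdot\|_t$ is the supremum norm on $[0,t]$. We first show that the solutions of $\dot X=A_aX+v$, with a continuous vector input $v$, satisfy
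\begin{equation}\label{bibs}
\|X\|_t\le\eta_0\big(\|X(0)\|+\|v\|_t\big)
\end{equation}
for a constant $\eta_0$ of this kind. Write $X=U+W$, where $\dot U=AU+v$ and $U(0)=X(0)$. Since $A$ is Hurwitz, $U$ satisfies a bound of the form (\ref{bibs}). The remainder solves
$$\dot W=A_aW+Bd,\qquad W(0)=0,\qquad d=\sum_ja_jCA^jU .$$
Put $y=CW$. By part (1) and (\ref{Gam}), $\|y\|_t\le\gamma\|d\|_t$.

Let $S=\|d\|_t+\sum_jL_j\|y^{(j)}\|_t$. We have $\dot W=AW+B(d+\sum_ja_jy^{(j)})$, and $A$ is Hurwitz. Hence $\|W\|_t\le\eta S$, and $\|y^{(n+1)}\|_t=\|CA^n\dot W\|_t\le\eta S$. All derivatives of $y$ up to order $n$ vanish at $0$, so we may extend $y$ by zero and apply (LK) on $(-\infty,t]$. With $\varepsilon$ small, this gives $S\le S/2+\eta\|d\|_t$. Thus $\|W\|_t\le\eta\|U\|_t$, which proves (\ref{bibs}).

Now apply (\ref{bibs}) to $X(t)=\ee^{\lambda t}\Phi_a(t,0)X(0)$, for which $v=\lambda X$. With $\lambda=1/(2\eta_0)$ we obtain $\|X\|_t\le2\eta_0\|X(0)\|$. By shift invariance,
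\begin{equation}\label{ues}
\|\Phi_a(t,s)\|\le2\eta_0\,\ee^{-\lambda(t-s)},\qquad a\in\A,\quad t\ge s .
\end{equation}
Both estimates of part (2) follow from (\ref{ltv}), (\ref{Gam}) and (\ref{ues}).

\emph{Part (3).} Lemma~\ref{lem1} gives $\|m\|_1\le\delta$. Use (\ref{Gm}) for the first claim, and (\ref{diff}) with $M=f_0=0$ for the second.\qedbox

\noindent\textbf{Proof of Theorem~\ref{thm3}}

Throughout, $\omega$ is sufficiently large, and $\eta$ denotes positive constants independent of $\omega$ and $t$.

\emph{Step 1: the observer is a positive filter.} The sum $\sum_{i=0}^j\beta_is^{j-i}$ is the polynomial part of $(s+\omega)^{n+1}s^{-(n+1-j)}$. Expanding $s^{-(n+1-j)}$ in powers of $(s+\omega)^{-1}$ gives
$$\sum_{i=0}^j\beta_is^{j-i}=\sum_{k=0}^j\binom{n-j+k}{k}\omega^k(s+\omega)^{j-k}.$$
So, for (F),
$$H(s)=\sum_{j=0}^n\sum_{k=0}^jp_j\binom{n-j+k}{k}\frac{\omega^k}{(s+\omega)^{n+1-j+k}} .$$
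All $p_j$ are positive. Hence, for both observers, the impulse response $\chi$ of $H$ is nonnegative, and for each fixed $\mu\ge0$,
\begin{equation}\label{mass}
\int_0^\infty\ee^{\mu t}\chi(t)\,dt=H(-\mu)=\frac{n_o}{\omega}\big(1+O(\omega^{-1})\big).
\end{equation}

For $j\le n$, the function $s^j/p(s)$ is the transform of a fixed finite measure. So $\|g^{(j)}\|_1\le\eta/\omega$. From $\kappa^{(j)}=g^{(j)}-g^{(j)}*N$ we get $\int_0^tN\le(\eta/\omega)(1+\int_0^tN)$. Therefore $q=O(1/\omega)$.

Fix $\mu\ge c$ such that all zeros of $\tilde p$ are less than $-\mu$. Let $\psi$ be the impulse response of $H(s-\mu)/\tilde p(s-\mu)$. It is a convolution of nonnegative functions, so $\psi\ge0$. Also $\psi^{(i)}(0)=0$ for $i<n-\nu$. The preceding argument gives
\begin{equation}\label{psi}
\|\psi^{(i)}\|_1\le\frac\eta\omega\quad(0\le i\le n-\nu),\qquad\int_0^\infty t\,\psi(t)\,dt\le\frac\eta\omega ,
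\end{equation}
where the last bound uses (\ref{mass}) with a slightly larger $\mu$. The functions $y=\ee^{\mu t}\kappa$ and $\tilde N=\ee^{\mu t}N=\sum_jL_j|(D-\mu)^jy|$ satisfy
\begin{equation}\label{y}
(D+c-\mu)^\nu y=\psi-\psi*\tilde N,\qquad y(0)=\dots=y^{(\nu-1)}(0)=0 .
\end{equation}
For $i\le n-\nu$, the $i$th derivative of the right side is $\psi^{(i)}-\psi^{(i)}*\tilde N$.

\emph{Step 2: a simple slowest pole.} Let $\nu=1$ and choose $\mu>c$. Put $I(t)=\int_0^t\tilde N$. By (\ref{y}), each $y^{(j)}$ with $j\le n$ is a fixed linear combination of $y$ and of the derivatives of $\psi-\psi*\tilde N$ of orders $0$ to $n-1$. So (\ref{psi}) gives $I\le\eta\int_0^t|y|+(\eta/\omega)(1+I)$. For large $\omega$ it follows that
$$I(t)\le1+\eta\int_0^t|y| .$$
The function $\Psi(t)=\int_0^t\psi$ is nonnegative, nondecreasing and at most $\eta/\omega$. Integrating (\ref{y}) gives
\begin{align*}
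y(t)&=(\mu-c)\int_0^ty+\Psi(t)-(\Psi*\tilde N)(t)\\
&\ge(\mu-c)\int_0^ty+\Psi(t)\big(1-I(t)\big)\ \ge\ (\mu-c)\int_0^ty-\frac\eta\omega\int_0^t|y| .
\end{align*}
Once $\eta/\omega\le\mu-c$, this implies $y^-(t)\le2(\mu-c)\int_0^ty^-$. Gronwall's inequality gives $y^-=0$, which proves part (1).

\emph{Step 3: the limiting profile.} From now on $\nu\ge2$. The transform of $E$ is $1/(s^\nu+1)$, whose rightmost poles are not real. Since $E>0$ for small positive arguments, (P) shows that $\tau=\tau_\nu$ exists. The zero at $0$ has multiplicity $\nu-1$. If the zero at $\tau$ were multiple, Rolle's theorem would give a zero of $E^{(\nu)}=-E$ in $(0,\tau)$. Hence $E'(\tau)<0$. With $V_0(\theta)=\max\{\theta,0\}^{\nu-1}/(\nu-1)!$, equation (\ref{E}) reads
\begin{equation}\label{EV}
E=V_0-V_0*E .
\end{equation}

\emph{Step 4: a priori bounds.} Take $\mu=c$ and put
$$\alpha=\|\psi\|_1=\frac{H(-c)}{\tilde p(-c)},\qquad\sigma=\big(\alpha\,\ell(c)\big)^{1/\nu}.$$
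By (\ref{mass}), both $\alpha$ and $\gamma$ have exact order $1/\omega$, and $\tau/\sigma=T_\omega+O(1)$. Therefore
\begin{equation}\label{order}
\eta^{-1}\gamma\,\mathcal E_\omega\le\alpha\sigma^{2-\nu}\ee^{-c\tau/\sigma}\le\eta\,\gamma\,\mathcal E_\omega .
\end{equation}

We treat two functions together. One is $y=\ee^{ct}\kappa$. The other is $y=\ee^{ct}\kappa_0$, where $\kappa_0=K_a(\cdot,0)$ for the constant coefficients $a_j=(-1)^{j+1}L_j$. The second function also satisfies (\ref{y}), with $\tilde N=\sum_jL_j(c-D)^jy$. In both cases
$$\tilde N=\ell(c)\,\phi(y)+R,\qquad|R|\le\eta\sum_{i=1}^n|y^{(i)}|,$$
where $\phi(y)=|y|$ for $\kappa$ and $\phi(y)=y$ for $\kappa_0$.

Fix $t$, write $\|v\|_*=\int_0^t\ee^{-2\sigma s}|v(s)|\,ds$, and let $J=1+\|\tilde N\|_*$. Equations (\ref{y}) and (\ref{psi}) give
$$\|y^{(i)}\|_*\le\alpha(2\sigma)^{i-\nu}J\quad(0\le i\le\nu),\qquad\|y^{(i)}\|_*\le\eta\,\alpha J\quad(\nu<i\le n).$$
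Hence $\ell(c)\|y\|_*\le2^{-\nu}J$ and $\|R\|_*\le\eta\sigma J$. So $J\le1+(1/4+\eta\sigma)J$, and $J\le2$ for large $\omega$. We conclude that, for all $t\ge0$,
\begin{equation}\label{apriori}
\int_0^t|\tilde N|\le\ee^{2\sigma t},\qquad\int_0^t|R|\le\eta\,\sigma\,\ee^{2\sigma t}.
\end{equation}

\emph{Step 5: rescaling.} Define
$$Y(\theta)=\frac{\sigma^{\nu-1}}{\alpha}\,y(\theta/\sigma),\qquad V(\theta)=\frac1\alpha\int_0^\infty V_0(\theta-\sigma s)\psi(s)\,ds .$$
Then $V(0)=0$ and $0\le V'\le V_0'$. By (\ref{psi}), $0\le V_0-V\le\eta\sigma$ on $[0,\tau+1]$. Integrating (\ref{y}) $\nu$ times gives
\begin{equation}\label{Y}
Y(\theta)=V(\theta)-\int_0^{\theta/\sigma}V(\theta-\sigma s)\tilde N(s)\,ds .
\end{equation}
Together with (\ref{apriori}), this yields
\begin{equation}\label{Yb}
|Y(\theta)|+|Y'(\theta)|\le\eta\,\ee^{3\theta},\qquad\theta\ge0 .
\end{equation}
Under the substitution $\theta'=\sigma s$, the expression $\ell(c)\phi(y(s))\,ds$ becomes $\phi(Y(\theta'))\,d\theta'$. So (\ref{apriori})--(\ref{Yb}) give
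$$Y=V_0-V_0*\phi(Y)+O(\sigma)\quad\text{uniformly on }[0,\tau+1].$$
The map $\phi$ is $1$-Lipschitz, and $|E|=E$ on $[0,\tau]$. Subtracting (\ref{EV}) and applying Gronwall's inequality, we obtain
\begin{equation}\label{close}
|Y-E|\le\eta\sigma\quad\text{on }[0,\tau]\text{ for }\kappa,\quad\text{and on }[0,\tau+1]\text{ for }\kappa_0 .
\end{equation}

\emph{Step 6: the upper bound.} Consider $\kappa$. By (\ref{apriori}) and (\ref{Yb}), there is a fixed $\theta_0\in(0,\tau)$ such that
$$\int_0^{\theta_0/\sigma}|\tilde N|\le\int_0^{\theta_0}|Y|+\eta\sigma<1 .$$
Since $V$ is nonnegative and nondecreasing, (\ref{Y}) gives $Y\ge0$ on $[0,\theta_0]$. On $[\theta_0,\tau]$ we have $E(\theta)\ge(\tau-\theta)/\eta$, because the zero at $\tau$ is simple. By (\ref{close}), there is a constant $\eta_1$ such that $Y\ge0$ on $[0,\tau-\eta_1\sigma]$. Thus $\kappa\ge0$ on $[0,t_1]$, where $t_1=\tau/\sigma-\eta_1=T_\omega+O(1)$.

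For $t\ge t_1$, the derivative bound in (\ref{Yb}) gives $Y^-(\sigma t)\le\eta\sigma(t-t_1)\ee^{3\sigma t}$. Since $\kappa(t)=\alpha\sigma^{1-\nu}\ee^{-ct}Y(\sigma t)$, it follows that
$$\|\kappa^-\|_1\le\eta\,\alpha\sigma^{2-\nu}\int_{t_1}^\infty(t-t_1)\ee^{-(c-3\sigma)t}\,dt\le\eta\,\alpha\sigma^{2-\nu}\ee^{-c\tau/\sigma}.$$
With $q=O(1/\omega)$, (\ref{order}) and Theorem~\ref{thm2}(3), this proves the last two inequalities in (\ref{sharp}).

\emph{Step 7: the lower bound.} Consider $\kappa_0$. By $E'(\tau)<0$ and (\ref{close}), there is a constant $\eta_2$ such that $Y\le-\sigma$ on $[\tau+\eta_2\sigma,\ \tau+(\eta_2+1)\sigma]$. In the original time this interval has length one. Hence
$$\|\kappa_0^-\|_1\ge\ee^{-c(\eta_2+1)}\,\alpha\sigma^{2-\nu}\ee^{-c\tau/\sigma}.$$
The first inequality in (\ref{sharp}) follows from (\ref{linlow}) and (\ref{order}). The remaining two follow from (\ref{chain}), and the test fails by Theorem~\ref{thm2}(1).\qedbox

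\noindent\textbf{Proof of Theorem~\ref{thm4}}

Let $\mu_k$ be a minimizer in (\ref{Om}). For a vector $a$ with $|a_j|\le L_j$, put $P_a(s)=(s+\omega)p(s)-\sum_ja_js^j$.

\emph{Upper bound.} Let $\omega\ge\max_k\Omega_k$. The sign of $p(-\mu_k)$ is $(-1)^k$, so
$$(-1)^kP_a(-\mu_k)\ge(\omega-\mu_k)|p(-\mu_k)|-\ell(\mu_k)\ge0 .$$
Put $Q_0=1$ and $Q_k(s)=\prod_{i=1}^k(s+\mu_i)$. Newton's interpolation formula gives
$$P_a=(s+b_n)Q_n+\sum_{k=0}^{n-1}b_kQ_k,\qquad
b_k=\sum_{i=1}^{k+1}\frac{P_a(-\mu_i)}{\prod_{j\le k+1,\,j\ne i}(\mu_j-\mu_i)}\quad(k<n).$$
The $i$th denominator has sign $(-1)^{i-1}$. Hence $b_k\le0$ for $k<n$.

Now take $a_j(t)=-L_j\sgn\kappa^{(j)}(t)$, so that $P_{a(t)}(D)\kappa=0$. The functions $y_k=Q_k(D)\kappa$ satisfy
$$\dot y_k=-\mu_{k+1}y_k+y_{k+1}\quad(k<n),\qquad\dot y_n=-b_n(t)y_n-\sum_{k<n}b_k(t)y_k,$$
with initial value $(0,\dots,0,1)$. The coefficients are bounded, and the off-diagonal ones are nonnegative. So the solution stays in the nonnegative orthant, and $\kappa=y_0\ge0$. Theorem~\ref{thm2} gives $\omega^\dagger\le\max_k\Omega_k$, and (\ref{chain}) gives $\omega_\F^\dagger\le\omega^\dagger$.

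\emph{Lower bound.} Take $a_j=(-1)^{j+1}L_j$. Then $P_a(-\mu)=(\omega-\mu)p(-\mu)+\ell(\mu)$. At $\omega=\Omega_1$, the polynomial $P_a$ has the zero $-\mu_1>-c_2$. For every $\omega\in(c_1,\Omega_1)$ close enough to $\Omega_1$, it still has a zero with real part greater than $-c_2$. On the other hand, $P_a(-\mu)>0$ for $0\le\mu\le c_1$ because $\omega>c_1$, and for $c_1<\mu<c_2$ because $\omega<\Omega_1$.

Suppose that $\Gamma_\F=\gamma$ at such an $\omega$. By (\ref{chain}) and (\ref{linlow}), the impulse response of $1/P_a$ is nonnegative and integrable. By (P), $P_a$ then has a real zero in $(-c_2,0)$, a contradiction. Thus $\omega_\F^\dagger\ge\Omega_1$.

\emph{Equality cases.} For positive $k$ and $L$,
\begin{equation}\label{min}
\min_{\mu>k}\Big(\mu+\frac{L\mu}{\mu-k}\Big)=(\sqrt k+\sqrt L)^2 .
\end{equation}
This proves (1). For (2), note that
$$\frac{|p(-\mu_1)|}{\mu_1^2}=-1+\frac{k_{ad}}{\mu_1}-\frac{k_{ap}}{\mu_1^2}\le\varrho .$$
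Hence $\ell(\mu_1)/\mu_1^2\le\varrho\,\Omega_1$. The function $\ell(\mu)/\mu^2$ is nonincreasing, and $k_{ad}>c_2>\mu_1$. For $\mu>k_{ad}$ we therefore have $\ell(\mu)\le\varrho\,\Omega_1\mu^2$, and also $p(-\mu)\ge\mu(\mu-k_{ad})$. By (\ref{min}),
$$\Omega_2\le\big(\sqrt{k_{ad}}+\sqrt{\varrho\,\Omega_1}\big)^2\le\Omega_1,$$
where the last step is the hypothesis.\qedbox

\noindent\textbf{Proof of Corollary~\ref{cor}}

The test is passed by Theorem~\ref{thm4}, so (1) follows from Theorem~\ref{thm2}(2) with $\gamma=1/(\omega p_0)$.

In (2) we have $e=f_0K_a(\cdot,0)$, where $a_j=\partial h/\partial x_j$ along the motion. So $e$ has constant sign by Lemma~\ref{lem1}, and $X\to0$ exponentially by (\ref{ues}). The plant state starts at $(r,0,\dots,0)$ and converges to the same point, so $f(t)\to f(0)$. Integrating (\ref{loop}) gives $-f_0B=A\int_0^\infty X\,dt$. Hence $\int_0^\infty e\,dt=\gamma f_0=f_0/k_0$.

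Finally, $f=L_0t$ gives $e(t)\to L_0/(\omega p_0)$, which exceeds $\varepsilon$ when $\omega<L_0/(p_0\varepsilon)$.\qedbox

\end{document}
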